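\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{S^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Kol}{\mathrm{K}}
\newcommand{\Wone}{W_1}
\newcommand{\DOne}{D^{(1)}}
\newcommand{\DTwo}{D^{(2)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\abs}[1]{\left|#1\right|}

\title{An Elementary Comparison of Two-Stage Hadamard Rotations\\
with Uniform Random Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two randomized Walsh--Hadamard stages are a fast substitute for a uniform
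random rotation of $\R^d$. Zilca and Mendelson gave explicit upper and lower
bounds on the error this substitution causes in the law of one coordinate, in
Kolmogorov and Wasserstein-1 distance. They also showed that the laws of the
full vectors stay apart.

We give short, self-contained proofs of these results, with bounds at least as
strong in every dimension they cover. On the positive side, the fact that a
chord slope of a convex function lies between its endpoint slopes gives one
pointwise bound on a difference of tail probabilities. Its supremum controls
the Kolmogorov distance and its integral controls the Wasserstein-1 distance.
The spherical law needs no estimate of its own, because it is the output of
the same transform on a uniform input. Both lower bounds come from the atoms
of the binomial law. On the negative side, two moments and H\"older's
inequality replace concentration of measure. No normal approximation theorem
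is quoted anywhere in the proofs.
\end{abstract}

\section{Introduction}

A Haar-distributed orthogonal matrix $R$ sends each unit vector $u\in\R^d$ to
a uniform point of the sphere. Applying $R$ takes order $d^2$ operations, so in
practice it is often replaced by the \emph{two-stage} structured rotation
\begin{equation}\label{eq:T}
T(u)=\frac1d\,H\DOne H\DTwo u,
\end{equation}
which takes order $d\log d$. Here $H$ is the Walsh--Hadamard matrix, and
$\DOne,\DTwo$ are diagonal matrices of independent uniform signs.

Zilca and Mendelson \cite{ZM} proved that a normalized coordinate of $T(u)$ is
within $O(\sqrt{\log d/d})$ of the corresponding coordinate of $Ru$, in both
Kolmogorov and Wasserstein-1 distance, and that an error of order $d^{-1/2}$
occurs for $u=e_1$. Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy, and Vargaftik
\cite{BKMPV} shortened the upper-bound argument and removed the logarithm,
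with the standard normal as the target law.

Even with this improvement, the two upper bounds rest on four separate
comparisons with the normal law: one for each rotation in each metric. Three
of them are quoted theorems. This paper addresses the following question.

\begin{quote}
Can a single elementary inequality do the work of all four comparisons?
\end{quote}

\subsection{What we prove}

It can. Let $\Delta_{\mathrm K}(d)$ and $\Delta_{\mathrm W}(d)$ be the
worst-case Kolmogorov and Wasserstein-1 distances between
$\sqrt d\,[T(u)]_k$ and $\sqrt d\,[Ru]_k$. For each power of two $d\ge8$,
Theorem~\ref{thm:positive} gives
\[
\frac{0.386}{\sqrt d}\le\Delta_{\mathrm K}(d)\le\frac{2\sqrt3}{\sqrt d},
\qquad
\frac{0.227}{\sqrt d}\le\Delta_{\mathrm W}(d)\le\frac{4\sqrt3}{\sqrt d}.
\]
The main theorem of \cite{ZM}, with its stated constants, follows as
Corollary~\ref{cor:ZM}.

We also reprove the full-vector theorems of \cite{ZM}. Our bound shows that
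$\Wone(T(e_1),Re_1)$ exceeds $1/3$ for $d\ge8$ and exceeds $0.6$ for
$d\ge128$. The corresponding thresholds in \cite{ZM} are $256$ and $32768$.

\subsection{Why this matters}

The simplest earlier proof we know combines \cite{BKMPV}, for the structured
coordinate, with \cite{ZM}, for everything else. Relative to that proof, the
argument below makes four savings.

\begin{enumerate}[label=(\arabic*)]
\item The Berry--Esseen theorem and the Stein bound for Lipschitz test
functions are both replaced by inequality~\eqref{eq:pointwise}. Its complete
proof takes under a page and uses only convexity and one-variable calculus.

\item Both comparisons of the sphere with the normal law disappear. These were
the Diaconis--Freedman inequality \cite{DF} and a separate coupling argument.

\item The two lower bounds are read off from one increasing sequence. This
removes Robbins's form of Stirling's formula, the explicit floor on the
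spherical density, and the count of lattice cells.

\item The full-vector bounds no longer use concentration on the sphere or
inequalities for the Gamma function.
\end{enumerate}

The last three savings are independent of the first. A reader who prefers to
quote the Berry--Esseen theorem and its Wasserstein analogue can use them in
place of Lemmas~\ref{lem:chord} and~\ref{lem:signs} and keep the rest.

\subsection{Limitations}

The contribution is the proof. The rate $d^{-1/2}$ is due to \cite{BKMPV}, and
the best published Berry--Esseen constants give smaller leading constants in
the upper bounds than ours.

\section{Related work}

We group earlier work by the part of the argument to which it contributes.

\paragraph{Two-stage Hadamard rotations}
Conditioning on the first stage, the choice $u=e_1$, the use of the atom at
zero, and the nearest-vertex coupling in Section~\ref{sec:negative} all come
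from \cite{ZM}. Averaging over the first stage with a fourth moment, rather
than a union bound, comes from \cite[Lemma~1]{BKMPV}. We include the short
proofs of these steps.

\paragraph{Stein's method and monotonicity}
The function $f_z$ below is the classical solution of Stein's equation
\cite{Stein}. It is well known that $xf_z(x)$ is nondecreasing; see
\cite[Chapter~2]{CGS}. Shao and Zhang \cite{SZ} showed how this monotonicity
yields Kolmogorov bounds without concentration inequalities, and
Eichelsbacher, Redno\ss, Th\"ale, and Zheng \cite[Theorem~3.1]{ERTZ} adapted
their idea to functions of random signs. These are the closest antecedents of
\eqref{eq:pointwise}. For linear functions of the signs, they give the
Kolmogorov half of Lemma~\ref{lem:signs} up to a constant factor. We reduce
their mechanism to a chord inequality, which needs neither exchangeable pairs
nor Malliavin operators. We then observe that the resulting bound can be
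integrated exactly, so the Wasserstein half needs no second Stein equation.
That half is itself a known inequality, available with a better constant
\cite{Goldstein}.

\paragraph{Symmetric laws and moment comparisons}
Treating a projection of a sign-symmetric vector as a mixture of Rademacher
sums is an established device; see, for instance, Klartag \cite{Klartag}.
Feeding a uniform vector to $T$ is a version of it. The second moment of the
$\ell_1$ norm on the sphere appears in the analysis of DRIVE \cite{DRIVE}. Our
use of H\"older's inequality in Section~\ref{sec:negative} is the familiar one
from Littlewood's proof of the Khintchine inequality \cite{Littlewood}.

\section{Setup and preliminaries}

Let $d=2^m\ge8$. The matrix $H$ in \eqref{eq:T} has entries $\pm1$, and
$d^{-1/2}H$ is orthogonal. We write $X$ for a uniform point of $\sphere$,
independent of $\DOne$ and $\DTwo$; thus $Ru$ has the law of $X$ for every
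unit $u$. The variables $\eps_1,\eps_2,\ldots$ are independent uniform signs,
and $G$ is standard normal with density $\varphi$ and distribution function
$\Phi$.

\subsection{Probability metrics}

The distance $\Wone(A,B)$ is the infimum of $\E\|A-B\|_2$ over all couplings
of the two laws. For integrable real random variables,
\begin{equation}\label{eq:metrics}
\begin{aligned}
\Kol(A,B)&=\sup_{z\in\R}\abs{\Prob(A\ge z)-\Prob(B\ge z)},\\
\Wone(A,B)&=\int_{\R}\abs{\Prob(A\ge z)-\Prob(B\ge z)}\,dz.
\end{aligned}
\end{equation}
The first line is the Kolmogorov distance written with upper tails, and the
second is Vallender's formula \cite{Vallender}. Each is a norm of the same
difference. Hence each satisfies the triangle inequality, and the distance
from a mixture to a fixed law is at most the average distance of its
components.

\subsection{Basic facts on the uniform spherical law}

We use two textbook descriptions of $X$. A standard Gaussian vector
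$N\in\R^d$ can be written as $N=\|N\|_2X$ with independent factors. Also,
$\sqrt d\,X_k$ has density
\begin{equation}\label{eq:density}
M\,(1-y^2/d)^{(d-3)/2},\qquad |y|<\sqrt d,
\end{equation}
where $M$ is the normalizing constant.

\section{Positive results: one inequality for both metrics}

Put $S_{u,k}=\sqrt d\,[T(u)]_k$ and $Y=\sqrt d\,X_k$; the law of $Y$ does not
depend on $k$. With suprema over $u\in\sphere$ and $1\le k\le d$, let
\[
\Delta_{\mathrm K}(d)=\sup_{u,k}\Kol(S_{u,k},Y),
\qquad
\Delta_{\mathrm W}(d)=\sup_{u,k}\Wone(S_{u,k},Y).
\]

\begin{theorem}[One-coordinate approximation]\label{thm:positive}
For every $d=2^m\ge8$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Kolmogorov distance:}
\[
\frac{0.386}{\sqrt d}\le\frac1{2^{d+1}}\binom d{d/2}
\le\Delta_{\mathrm K}(d)\le\frac{2\sqrt3}{\sqrt d}.
\]
\item \emph{Wasserstein-1 distance:}
\[
\frac{0.227}{\sqrt d}\le\Delta_{\mathrm W}(d)\le\frac{4\sqrt3}{\sqrt d}.
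\]
\end{enumerate}
The input $u=e_1$ witnesses both lower bounds at every coordinate $k$.
\end{theorem}

\begin{corollary}[Theorem 4.1 of Zilca and Mendelson]\label{cor:ZM}
Let $d=2^m\ge8$, and let $C_{\mathrm{BE}}$ be any admissible constant in the
Berry--Esseen inequality for independent summands. Then
\begin{gather*}
\frac{e^{-1/24}}{\sqrt{2\pi d}}\le\frac1{2^{d+1}}\binom d{d/2}
\le\Delta_{\mathrm K}(d)
\le C_{\mathrm{BE}}\sqrt{\frac{3\log d}{d}}+\frac2{\sqrt d}+\frac4{d-4},\\
\sqrt{\frac5{64\pi e d}}\le\Delta_{\mathrm W}(d)
\le\frac{3\sqrt{3\log d}+6+\sqrt2}{\sqrt d},
\end{gather*}
and $u=e_1$ witnesses both lower bounds at every coordinate.
\end{corollary}

The corollary is a comparison of constants, which is carried out in
Appendix~\ref{app:constants}.

\subsection{Proof roadmap}

\paragraph{Upper bounds}
For a weighted sum of signs $S$ and a convex function $F$, the chord
inequality controls $\E[F'(S)-SF(S)]$. The error in a tail probability has
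this form for a difference of two convex functions, so $S$ is close to normal
in both metrics. A coordinate of $T(U)$ is a mixture of such sums for any
independent input $U$. Taking $U=u$ and then $U=X$ covers both laws in the
theorem.

\paragraph{Lower bounds}
Against a density bounded by $M$, an atom of mass $p$ costs $p/2$ in
Kolmogorov distance and $p^2/(4M)$ in transport. For the binomial law, the
largest atom and the sum of the squared atoms are both central binomial
probabilities.

\subsection{Proofs of the marginal bounds}

\paragraph{Common notation}
For a unit vector $a$ with nonnegative entries, set
\[
S=\sum_i a_i\eps_i,\qquad V=\sum_i a_i^2\eps_i,\qquad
\delta=\Big(\sum_i a_i^4\Big)^{1/2}.
\]
Then $\E S^2=1$, $\E V=0$, and $\E V^2=\delta^2$. A prime denotes the right
derivative.

\begin{lemma}\label{lem:chord}
If $F:\R\to\R$ is convex, then
$\abs{\E[F'(S)-SF(S)]}\le\E[VF'(S)]$.
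\end{lemma}

\begin{proof}
Let $S_i=S-a_i\eps_i$, which is independent of $\eps_i$. By convexity,
\[
2a_iF'(S_i-a_i)\le F(S_i+a_i)-F(S_i-a_i)\le2a_iF'(S_i+a_i).
\]
Multiplying by $a_i/2$ and taking expectations gives
\[
a_i^2\,\E[(1-\eps_i)F'(S)]\le\E[a_i\eps_iF(S)]
\le a_i^2\,\E[(1+\eps_i)F'(S)].
\]
Summing over $i$ gives
$\E[(1-V)F'(S)]\le\E[SF(S)]\le\E[(1+V)F'(S)]$.
\end{proof}

\begin{lemma}\label{lem:signs}
We have $\Kol(S,G)\le\delta$ and $\Wone(S,G)\le2\delta$.
\end{lemma}

\begin{proof}
The ratio $r(x)=\Phi(x)/\varphi(x)=\int_0^\infty e^{xs-s^2/2}\,ds$ satisfies
$r'(x)=1+xr(x)$, and the integral shows that $r'$ is positive and increasing.
For $z\in\R$, define
\[
f_z(x)=\begin{cases}\Phi(-z)\,r(x),&x\le z,\\
\Phi(z)\,r(-x),&x\ge z.\end{cases}
\]
The two formulas agree at $x=z$. By the equation for $r'$,
\[
g_z(x):=\Phi(-z)+xf_z(x)
=\begin{cases}\Phi(-z)\,r'(x),&x\le z,\\
1-\Phi(z)\,r'(-x),&x\ge z.\end{cases}
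\]
Thus $g_z$ is increasing, takes values in $[0,1]$, and satisfies
$f_z'(x)=g_z(x)-\ind{x\ge z}$. It follows that $f_z$ is a difference of two
convex functions, with right derivatives $g_z(x)$ and $\ind{x\ge z}$, and that
\[
f_z'(x)-xf_z(x)=\Prob(G\ge z)-\ind{x\ge z}.
\]
Applying Lemma~\ref{lem:chord} to the two convex functions yields
\begin{equation}\label{eq:pointwise}
\abs{\Prob(S\ge z)-\Prob(G\ge z)}
\le\E\big[V\big(g_z(S)+\ind{S\ge z}\big)\big].
\end{equation}
Since $\E V=0$, any constant may be subtracted from the factor multiplying
$V$.

\smallskip
\noindent\emph{Supremum over $z$.}
Subtract $1$. The factor then lies in $[-1,1]$, so
$\Kol(S,G)\le\E|V|\le\delta$.

\smallskip
\noindent\emph{Integral over $z$.}
Subtract $\Phi(-z)+\ind{0\ge z}$. The factor becomes
\[
Sf_z(S)+\big(\ind{S\ge z}-\ind{0\ge z}\big).
\]
The second term integrates to $S$. So does the first, because
$\int_{-\infty}^x\Phi=\varphi(x)+x\Phi(x)$ gives
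\[
\int_\R f_z(x)\,dz
=r(x)\big(\varphi(x)-x\Phi(-x)\big)+r(-x)\big(\varphi(x)+x\Phi(x)\big)
=\Phi(x)+\Phi(-x)=1.
\]
The expectation in \eqref{eq:pointwise} is a finite sum and can be integrated
term by term. By \eqref{eq:metrics} and Cauchy--Schwarz,
$\Wone(S,G)\le2\E[VS]\le2\delta$.
\end{proof}

\paragraph{Both upper bounds}
Let $U$ be any random unit vector independent of $(\DOne,\DTwo)$, and put
$v=d^{-1/2}H\DTwo U$, again a unit vector. Conditionally on $v$,
\begin{equation}\label{eq:conditional}
\sqrt d\,[T(U)]_k=\sum_iH_{ki}\DOne_{ii}v_i
\quad\text{has the law of}\quad\sum_i|v_i|\eps_i.
\end{equation}
Expanding the fourth power gives, for each $i$,
\[
d^2\,\E v_i^4=\E\Big(\sum_jU_j\eps_j\Big)^4=3-2\,\E\sum_jU_j^4\le3,
\]
where the signs are independent of $U$. By Jensen's inequality,
$\E(\sum_iv_i^4)^{1/2}\le\sqrt{3/d}$. Averaging Lemma~\ref{lem:signs} over $v$
therefore shows that
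\begin{equation}\label{eq:any-input}
\Kol\big(\sqrt d\,[T(U)]_k,G\big)\le\sqrt{3/d},
\qquad
\Wone\big(\sqrt d\,[T(U)]_k,G\big)\le2\sqrt{3/d}.
\end{equation}
For $U=u$, the variable in \eqref{eq:any-input} is $S_{u,k}$. For $U=X$, it has
the law of $Y$: whatever the signs, $T$ is orthogonal, so $T(X)$ is uniform.
The triangle inequality gives both upper bounds.

\paragraph{Kolmogorov lower bound}
For even $n$, let $p_n=2^{-n}\binom n{n/2}$. Since
$p_{n+2}/p_n=(n+1)/(n+2)\ge\sqrt{n/(n+2)}$, the sequence $\sqrt n\,p_n$
increases. As $p_8=35/128$,
\begin{equation}\label{eq:central}
\sqrt n\,p_n\ge\sqrt8\,p_8>0.773\qquad\text{for even }n\ge8.
\end{equation}
For the input $e_1$, every $|v_i|$ equals $d^{-1/2}$. By
\eqref{eq:conditional}, $B:=S_{e_1,k}$ has the law of
$d^{-1/2}\sum_{i=1}^d\eps_i$. Its distribution function jumps by $p_d$ at zero,
while that of $Y$ is continuous. Hence
\[
\Kol(B,Y)\ge p_d/2\ge0.386/\sqrt d.
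\]

\paragraph{Wasserstein lower bound}
The density \eqref{eq:density} is at most $M$. By Bernoulli's inequality it is
at least $M(1-y^2/2)$, and integrating this over $[-1,1]$ gives $M\le3/5$.
Under any coupling of $B$ and $Y$,
\begin{align*}
\E|B-Y|&=\sum_s\int_0^\infty\Prob(B=s,\ |Y-s|>t)\,dt\\
&\ge\sum_s\int_0^\infty\big(\Prob(B=s)-2Mt\big)_+\,dt
=\frac1{4M}\sum_s\Prob(B=s)^2,
\end{align*}
where $s$ runs over the atoms of $B$. The last sum is $p_{2d}$, because
$\sum_j\binom dj^2=\binom{2d}d$. By \eqref{eq:central},
\[
\Wone(B,Y)\ge\frac5{12}\cdot\frac{0.773}{\sqrt{2d}}\ge\frac{0.227}{\sqrt d}.
\]
Theorem~\ref{thm:positive} is proved.\qed

\section{Negative result: global discrepancy from two moments}
\label{sec:negative}

For the full vector, define
\[
\kappa=1-\frac2\pi,\qquad
b_d=1-\sqrt{\frac2\pi+\frac\kappa d},\qquad
L_d=\left(\frac{2b_d}{1+\kappa/(d\,b_d^2)}\right)^{1/2}.
\]

\begin{theorem}[Full-vector distance for a basis input]\label{thm:negative}
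For every $d=2^m\ge8$,
\[
L_d\le\Wone(T(e_1),X)
=\E\Big\|X-\frac{\operatorname{sign}(X)}{\sqrt d}\Big\|_2
\le\sqrt{2-\frac{2\,\E\|X\|_1}{\sqrt d}}
\le\sqrt{2\big(1-\sqrt{2/\pi}\big)}.
\]
\end{theorem}

\begin{corollary}\label{cor:negative}
Let $m_d=\sqrt{2/\pi}\sqrt{d/(d-1)}$. For $d=2^m\ge8$ and $0\le t\le1-m_d$,
\begin{equation}\label{eq:ZM-negative}
\Wone(T(e_1),X)\ge\sqrt{2(1-m_d-t)}\,\big(1-e^{-(d-1)t^2/2}\big).
\end{equation}
Moreover, the distance exceeds $1/3$ for $d\ge8$, exceeds $0.6$ for $d\ge128$,
and tends to $\sqrt{2(1-\sqrt{2/\pi})}$.
\end{corollary}

These two statements contain Theorems 5.1, 5.2, and 5.8 of \cite{ZM}.

\subsection{Proof of the negative theorem}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
\textbf{Step 1: identify the distance.}
For the input $e_1$, the vector $\DOne v$ is uniform on the cube
$\{\pm d^{-1/2}\}^d$, and $T(e_1)$ is its image under the orthogonal map
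$d^{-1/2}H$. That map preserves distances and the law of $X$, so it suffices
to transport $X$ to a uniform vertex of the cube. The vertex nearest to $X$ is
$\operatorname{sign}(X)/\sqrt d$, which is uniform by symmetry. This coupling
is therefore optimal, and the distance is $\E\rho$, where
\[
\rho=\Big\|X-\frac{\operatorname{sign}(X)}{\sqrt d}\Big\|_2=\sqrt{2-2\ell},
\qquad \ell=\frac{\|X\|_1}{\sqrt d}.
\]

\smallskip
\noindent\textbf{Step 2: compute two moments.}
We have $\|N\|_1=\sqrt d\,\|N\|_2\,\ell$, with $\|N\|_2$ and $\ell$
independent. Since $\E\|N\|_2^2=d$ and $\E\|N\|_2\le\sqrt d$,
\[
\E\ell=\frac{d\sqrt{2/\pi}}{\sqrt d\,\E\|N\|_2}\ge\sqrt{\frac2\pi},
\qquad
\E\ell^2=\frac{d+d(d-1)\cdot2/\pi}{d^2}=\frac2\pi+\frac\kappa d.
\]
Hence $\Var(\ell)\le\kappa/d$, and $\beta:=1-\E\ell$ satisfies
$0<b_d\le\beta\le1-\sqrt{2/\pi}$.

\smallskip
\noindent\textbf{Step 3: compare moments.}
We have $\E\rho^2=2\beta$ and $\E\rho^4=4(\beta^2+\Var(\ell))$. The upper
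bounds follow from $\E\rho\le\sqrt{2\beta}$. H\"older's inequality
$\E\rho^2\le(\E\rho)^{2/3}(\E\rho^4)^{1/3}$ gives the lower bound:
\[
(\E\rho)^2\ge\frac{2\beta}{1+\Var(\ell)/\beta^2}\ge L_d^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:negative}]
Since $\kappa<2/\pi$, we have $1-m_d\le b_d$. Write $t=b_ds$ with
$0\le s\le1$, and let $q=d\,b_d^2$. The square of the right side of
\eqref{eq:ZM-negative} is at most
\[
2b_d(1-s)\big(1-e^{-qs^2/2}\big)^2
\le2b_d\min\{1-s,\ qs\}
\le\frac{2b_d\,q}{q+1}\le\frac{2b_d\,q}{q+\kappa}=L_d^2.
\]
This proves \eqref{eq:ZM-negative}. As $d$ grows, $b_d$ increases to
$1-\sqrt{2/\pi}$, so $L_d$ increases to the last upper bound in
Theorem~\ref{thm:negative}. Finally, $b_8>0.174$ gives $L_8>0.37$, and
$b_{128}>0.2$ gives $L_{128}>0.61$.
\end{proof}

\section{Scope of the argument}

The proofs use only that $H$ has entries $\pm1$ and orthogonal rows. As in
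\cite{ZM}, they therefore apply to every real Hadamard matrix of order at
least $8$. Because \eqref{eq:any-input} allows a random input, the marginal
upper bounds also hold after any number of independent stages beyond two. We
do not determine the sharp marginal constants or the largest full-vector
distance over all inputs.

\appendix

\section{Comparison of constants}\label{app:constants}

\begin{proof}[Proof of Corollary~\ref{cor:ZM}]
The two lower bounds and the Wasserstein upper bound follow from
Theorem~\ref{thm:positive}, since
\[
\frac{e^{-1/24}}{\sqrt{2\pi}}<0.383,\qquad
\sqrt{\frac5{64\pi e}}<0.1,\qquad 4\sqrt3<6+\sqrt2.
\]
For the Kolmogorov upper bound, note that $2\sqrt3-2<1.47$. It is thus enough
to check that
\[
C_{\mathrm{BE}}\sqrt{3\log d}+\frac{4\sqrt d}{d-4}\ge1.47.
\]
The normalized sum of eight signs has total third absolute moment $8^{-1/2}$
and an atom of mass $p_8$. Any admissible constant must therefore satisfy
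$C_{\mathrm{BE}}\ge\sqrt8\,p_8/2>0.386$. For $d\ge128$, the first term alone
exceeds $1.47$. For $8\le d\le64$, the first term exceeds $0.96$ and the
second exceeds $0.53$.
\end{proof}

\end{document}
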